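# Efficient Bootstrapping under Weak Rule Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that weak rule dependence, the assumption under which Abney bounded error by disagreement, suffices for learning in polynomial time. It gives an algorithm that learns a linear classifier with a margin from unlabeled two-view data and a single label, without seed rules, provided that no one value of a view is very frequent. It also gives a lower bound showing that some such proviso is needed.

## 1 Overview

In co-training, every instance is seen through two views, and one hopes that agreement between the views can take the place of labeled data. There are two questions to ask. Are classifiers that agree accurate? And can they be found?

When the views are independent given the label, both answers are yes. (Blum and Mitchell, 1998) show how to learn from a weak initial predictor, and (Dasgupta et al., 2001) bound error by disagreement. (Balcan and Blum, 2010) learn linear classifiers in polynomial time from one labeled example.

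(Abney, 2002) found that independence fails in linguistic data, and proposed *weak rule dependence* in its place. He proved that disagreement still bounds error, which settles the first question. For the second he offered a greedy search over weighted votes of features, with no guarantee that it succeeds. To my knowledge, no polynomial-time algorithm has since been given under his assumption.

Later work changes the assumption. (Balcan et al., 2004) use an expansion condition, but need learners that work from positive examples alone, which general linear classifiers do not have. (Wei et al., 2021) also use expansion, and take the optimization as solved. (Chaudhuri et al., 2009) need the views to be uncorrelated given the label. The closest result is that of (Blum and Mansour, 2017), who learn homogeneous linear classifiers with a margin in polynomial time from one label. They relax independence by bounding joint probabilities below by a multiple of the product of the marginals, and they require the center of mass of the data to be at the origin. Section 4 gives problems that satisfy Abney's assumption although their views are correlated, fail to expand, and admit no such lower bound.

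I answer the second question under Abney's own assumption, for linear classifiers with margin $\gamma$. The algorithm reaches error $\epsilon$ using a number of unlabeled instances polynomial in $1/\gamma$ and $1/\epsilon$ and independent of the number of features. It runs in polynomial time, and needs neither seeds nor centering.

The proof has three parts. First, the instances whose score in one view lies between the two class medians are, in effect, labeled for free. This makes it possible to compute the rule that agrees best with a given rule. Second, by a topological argument, random scores place nearly every part of the data in this position some of the time. Third, the resulting partial labelings can be merged without labels.

## 2 Problem Setting and Notation

An instance has two views $X_1, X_2$, each in the unit ball of $\mathbb{R}^d$, and a label $Y\in\{+1,-1\}$. A *rule* is a $\pm1$-valued function of one view. It is *linear* if it has the form $\mathrm{sign}(w\cdot x-t)$, where $\mathrm{sign}(0)=+1$. A weighted vote of features is linear once ties are broken. We write $E[Z;A]$ for $E[Z\mathbf 1_A]$.

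Throughout, the problem has *margin* $\gamma\le 1$: there are unit vectors $u_i$ and numbers $\theta_i\in[-1,1]$ such that

$$Y(u_i\cdot X_i-\theta_i)\ge\gamma\qquad(i=1,2).$$

In particular, either view determines $Y$.

**Definition 1** *A problem is* $\xi$-diffuse *if no single value of either view has probability greater than $\xi$.*

In that case, for almost every $w$, no value of the score $w\cdot X_i$ has probability greater than $\xi$. Indeed, if $X_i'$ is an independent copy, Fubini's theorem gives $\Pr[w\cdot X_i=w\cdot X_i',\ X_i\ne X_i']=0$ for almost every $w$. We call such $w$ *generic*.

To *estimate* an expectation is to average over fresh unlabeled instances. We only estimate means of bounded numbers and of vectors of bounded length, so by Chebyshev's inequality the sample sizes do not depend on $d$. We take them large enough that all sampling steps succeed together with probability 0.99, and assume from now on that they do. Time is counted in arithmetic operations.

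## 3 Weak Rule Dependence and Stability

Fix a label $y$ and rules $F,G$ on opposite views. Let $p_1,p_2\le 1/2$ be the probabilities of their minority values given $Y=y$. Let $C_y$ be the covariance of the events $F=+1$ and $G=+1$ given $Y=y$. Abney's measure of conditional dependence is $d_y=|C_y|/(p_1(1-p_1))$. After clearing the denominator, his Definition 4 reads as follows.

**Definition 2** *A problem satisfies* weak rule dependence *if, for both labels and all ordered pairs $F,G$ of linear rules on opposite views,*

$$|C_y|\le p_2\left(\tfrac12-p_1\right).$$

Each value $v$ of $G$ has conditional probability at least $p_2$. Hence

$$\Pr[F\text{ takes its minority value}\mid G=v,\,Y=y]\le\tfrac12. \tag{1}$$

That is, $G$ cannot overturn the majority value of $F$. This is the only consequence that we need, and we need it only approximately.

For a rule $F$, let $b_F$ be its conditional expectation given the other view, and let $\rho_F=|b_F|$. Let $F^*$ be the majority value of $F$ in the class to which the instance belongs, with ties broken arbitrarily. Thus $F^*$ is one of $+1$, $-1$, $Y$ and $-Y$.

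**Definition 3** *A problem is* $\xi$-stable *if $E[\rho_F-F^*b_F;\,Y=y]\le\xi$ for both labels and every linear rule $F$ on either view.*

The integrand equals $|b_F-F^*\rho_F|$, and $E[F^*b_F;Y=y]=|E[F;Y=y]|$. So stability gives

$$E[\rho_F;Y=y]\le|E[F;Y=y]|+\xi, \tag{2}$$

$$E|b_F-F^*\rho_F|\le2\xi. \tag{3}$$

**Theorem 1** *Suppose that each view lies on a sphere, as Boolean and length-normalized feature vectors do, or that neither view has atoms. Then weak rule dependence implies 0-stability.*

*Proof.* Let $F$ be a rule on the first view, and condition on $Y=y$.

The intersection of a sphere with a ball is also its intersection with a halfspace. So in the first case, (1) says that $F^*b_F$ has nonnegative average over every ball. By the Lebesgue–Besicovitch differentiation theorem, averages over shrinking balls converge to the function almost everywhere. Hence $F^*b_F\ge0$.

In the second case, suppose first that $F$ has a generic direction. The set on which $F$ takes its majority value contains a parallel halfspace $B$ of probability exactly $1/2$. By Definition 2, $B$ is independent of every halfspace in the second view. A distribution is determined by the probabilities of halfspaces (the Cramér–Wold theorem), so $B$ is independent of $X_2$. Again $F^*b_F\ge0$.

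Any other nonconstant linear rule is an $L^1$ limit of these: lower its threshold slightly to a value of probability zero, then perturb its direction. Inequality (2), which is equivalent to stability, passes to the limit. ∎

The main result can now be stated.

**Theorem 2** *There are an absolute constant $c>0$ and an algorithm with the following property. Suppose that a problem has margin $\gamma$, that each label has probability at least $\epsilon$, and that the problem is $\xi$-stable and $\xi$-diffuse with $\xi\le c\,\epsilon\gamma^{16}$. Given $\gamma$, $\epsilon$ and $\mathrm{poly}(1/(\gamma\epsilon))$ unlabeled instances, the algorithm runs in time $d\cdot\mathrm{poly}(1/(\gamma\epsilon))$. With probability at least 0.9, it returns a linear rule $G$ for which one of the following holds:*

$$\Pr[G\ne Y]\le\epsilon,\qquad \Pr[-G\ne Y]\le\epsilon.$$

One random labeled instance then picks the right sign with probability at least $1-\epsilon$. For views without atoms, weak rule dependence gives $\xi=0$, so the condition on $\xi$ holds automatically.

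## 4 Some Examples

It matters that Definition 2 concerns linear rules. If it is imposed on all rules and the views have no atoms, it is the same as independence. For then, within a class, $b_G-E[G]$ integrates to zero over every set of probability $1/2$. Taking a set on which $b_G$ is largest shows that $b_G$ is constant.

For linear rules it is much weaker. Let $d\ge3$ and

$$X_i=c_{i,Y}+R_iU_i,$$

where the $c_{i,y}$ are class centers. Given the label, $U_1$ and $U_2$ are independent uniform unit vectors, and $Z$ is any hidden variable independent of them. The radius $R_i\in[r,2r]$ is any function of $Z$ and $U_i$.

These problems satisfy weak rule dependence. Suppose the boundary of $F$ has unit normal $w$ and lies at distance $s$ from the class center. Let $\phi(a)=\Pr[0\le w\cdot U_1<a]$, which is concave. Given $X_2$, the minority value of $F$ has probability $1/2-q$, where

$$\phi(s/2r)\le q\le\phi(s/r)\le2\phi(s/2r).$$

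The mean of $q$ is $1/2-p_1$, and $q$ differs from its mean by at most that amount. Definition 2 follows.

Now let $Z=(L,V)$, with $L$ uniform on $[r,1.2r]$ and $V$ an independent uniform unit vector. Put $R_i=1.5L$ if $V\cdot U_i>0$, and $R_i=L$ otherwise. Each view determines the real number $L$. So within a class the joint distribution is singular with respect to the product of its marginals, and sets defined by $L$ do not expand at all. The cross-covariance of the views is a positive multiple of the identity.

Stability is weaker still. Let $X_i=c_{i,Y}+s_iZ_i$, where the $s_i$ are independent fair signs and $(Z_1,Z_2)$ has any distribution given the label. Given $X_2$, a halfspace containing the class center has probability at least $1/2$, and any other halfspace has probability at most $1/2$. So the problem is 0-stable, even when $Z_1=Z_2$ and each value of one view occurs with only two values of the other.

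## 5 Labels from Unlabeled Data

We shall learn a rule on the second view. Let $T$ be $Y$ or $-Y$, and let $\rho(X_2)\in[0,1]$ be a weight. The learner knows neither, but it may have substitutes that are right on average.

**Definition 4** *Two functions $U,V$ of the unlabeled instance, with values in $[-1,1]$,* present *$(\rho,T)$ within $\eta$ if*

$$E\big|E[U\mid X_2]-\rho\big|\le\eta\quad\text{and}\quad E\big|E[V\mid X_2]-\rho T\big|\le\eta.$$

*The* cost *of a rule $G$ on the second view is $\frac12E[U-VG]$.*

Cost can be estimated from unlabeled data, and it is within $\eta$ of the weighted error $E[\rho;G\ne T]$.

The next lemma is standard. It uses the perceptron with averaged updates, as in (Blum et al., 1998), and the analysis of (Zinkevich, 2003).

**Lemma 1** *There is a procedure $\mathrm{Fit}(U,V,\eta)$ that uses $\mathrm{poly}(1/\eta)$ estimates and always returns a linear rule $G$. If $U,V$ present $(\rho,T)$ within $\eta$, then $E[\rho;G\ne T]\le15\eta/\gamma$.*

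*Proof.* Write $\tilde X=(X_2,1)$, $G_v=\mathrm{sign}(v\cdot\tilde X)$ and $e(v)=E[\rho;G_v\ne T]$. There is a vector $v^*$ of length at most $\sqrt2$ with $T\,v^*\cdot\tilde X\ge\gamma$. The vector

$$g(v)=\tfrac12E[\rho(T-G_v)\tilde X]=E[\rho T\tilde X;\,G_v\ne T]$$

satisfies $(v^*-v)\cdot g(v)\ge\gamma e(v)$. Averaging $\frac12(V-UG_v)\tilde X$ gives an estimate $\hat g$, of length at most $\sqrt2$, within $3\eta$ of $g(v)$.

Starting from $v=0$, replace $v$ by the projection of $v+\eta\hat g$ onto the ball of radius $\sqrt2$. Do this $\lceil\eta^{-2}\rceil$ times. Each step decreases $\|v-v^*\|^2$ by at least $2\eta\,\hat g\cdot(v^*-v)-2\eta^2$. So $\hat g\cdot(v^*-v)$ averages at most $2\eta$ over the steps, and $\gamma e(v)$ averages at most $2\eta+6\sqrt2\,\eta\le11\eta$.

Estimate the cost of each iterate within $\eta$, and return the cheapest. This adds at most $4\eta$ to the error. ∎

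Stability supplies presentations. Fix a direction $w$ in the first view, and write $F_t=\mathrm{sign}(w\cdot X_1-t)$. Suppose $t_-\le t_+$ are approximate medians of the score in the two classes, in the sense that

$$|E[F_{t_-};T=-1]|\le\alpha,\qquad |E[F_{t_+};T=+1]|\le\alpha. \tag{4}$$

Define

$$U=\tfrac12(F_{t_-}-F_{t_+}),\qquad V=\tfrac12(F_{t_-}+F_{t_+}). \tag{5}$$

Here $U$ is the indicator of the slab $t_-\le w\cdot X_1<t_+$. The function $V$ votes $+1$ above the slab, votes $-1$ below it, and abstains inside it. Checking the two values of $T$ gives

$$V-TU=F_{t_T}.$$

By (2) and (4),

$$E\big|E[F_{t_T}\mid X_2]\big|\le2(\alpha+\xi). \tag{6}$$

So, as seen from the second view, the votes cast *outside* the slab add up to the true labels *inside* it. We have shown the following.

**Lemma 2** *If (4) holds, the functions in (5) present $(E[U\mid X_2],\,T)$ within $2(\alpha+\xi)$.*

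## 6 Maximizing Agreement

For a linear rule $F$ on the first view and any rule $G$ on the second, (3) gives

$$\big|\,E[FG]-E[\rho_F]+2E[\rho_F;G\ne F^*]\,\big|\le2\xi. \tag{7}$$

To agree well with $F$ is therefore to predict $F^*$ well under the weight $\rho_F$.

When $\xi=0$, we may regard $F$ as a copy of $F^*$ with Massart noise, at a rate that varies with $X_2$ and may reach $1/2$. Algorithms for such noise guarantee only an error near the largest noise rate (Diakonikolas et al., 2019), and there are lower bounds against approaching the optimum (Diakonikolas and Kane, 2022). Lemma 2 avoids the difficulty, because it removes the noise at the price of guessing two numbers.

**Theorem 3** *Let the problem be $\xi$-stable and $\xi$-diffuse, and let $\zeta>0$ be at least $\xi$. There is a procedure $\mathrm{Respond}(F,\zeta)$, running in time $d\cdot\mathrm{poly}(1/\zeta)$, that takes a linear rule $F$ with generic direction and returns a linear rule $G$ with*

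$$E[\rho_F;G\ne F^*]\le200\,\zeta/\gamma.$$

*Proof.* Let $F=F_t$. Form a grid consisting of $t$, $\pm\infty$, and the scores of $\mathrm{poly}(1/\zeta)$ sampled instances. By uniform convergence of the empirical distribution function, each open interval between grid points has probability at most $\zeta$. Each half-open interval then has probability at most $2\zeta$.

For every pair of grid points $t_-\le t\le t_+$, run $\mathrm{Fit}(U,V,6\zeta)$ on the functions in (5). Add the two constant rules to the results. Estimate $E[FG]$ within $\zeta$ for each candidate $G$, and return the candidate with the largest estimate.

If $F^*$ is constant, some candidate has weighted error zero. Otherwise put $T=F^*$. The quantity $E[F_s;T=+1]$ is nonnegative at $s=t$ and nonpositive at $s=\infty$. It changes by at most $4\zeta$ between adjacent grid points. So some $t_+\ge t$ satisfies (4) with $\alpha=2\zeta$, and likewise some $t_-\le t$.

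For this pair, Lemmas 1 and 2 give $E[U;G\ne T]\le90\zeta/\gamma$. Since $|F-F_{t_T}|\le2U$,

$$\rho_F\le2E[U\mid X_2]+\big|E[F_{t_T}\mid X_2]\big|.$$

With (6), this gives $E[\rho_F;G\ne T]\le180\zeta/\gamma+6\zeta$. By (7), the candidate that is returned is worse by at most $3\zeta$. ∎

The response is reliable only where $\rho_F$ is not small, and that may be a small part of the data. We shall therefore merge many responses, some predicting $Y$ and some predicting $-Y$. The next lemma implies that no linear rule can imitate both kinds at once.

**Lemma 3** *In the setting of Theorem 3, suppose that $F^*=\pm Y$. For every linear rule $G$ on the second view and each label $y$,*

$$E[\rho_F;\,Y=y,\,G=G^*]\ge\tfrac12E[\rho_F;Y=y]-3\zeta.$$

*Proof.* Restrict all expectations to the event $Y=y$, on which $F^*$ and $G^*$ are constants. Let $s$ be the approximate median for this class found in the previous proof. Then $F=F_s+2F^*\mathbf 1_S$, where $S$ is a slab in the first view. By stability for $F$,

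$$E[\rho_FGG^*]\ge E[F^*FGG^*]-\xi=E[F^*F_sGG^*]+2E[\mathbf 1_SG^*b_G]-\xi.$$

The first term on the right is at least $-(2\zeta+\xi)$, by (2). The second is at least $-2\xi$, by stability for $G$. So $E[\rho_FGG^*]\ge-6\zeta$. The lemma follows because the indicator of $G=G^*$ is $(1+GG^*)/2$. ∎

## 7 Random Cuts

We still need rules whose weights $\rho_F$ cover the data. (Balcan and Blum, 2010) use the fact that a random hyperplane has a fair chance of being correlated with the target. Correlation is not enough here. The hyperplane must put a strict majority of one population on one side and a strict majority of another on the other side, although both populations may have wide gaps at their medians.

Put

$$R=\frac{2000}{\gamma},\qquad\delta=\frac{\gamma}{12R},\qquad\tau=\frac{\delta^2}{200},\qquad\omega=\frac{\delta^5}{120}.$$

Thus $\tau=\Theta(\gamma^4)$ and $\omega=\Theta(\gamma^{10})$. A *random cut* is the rule $\mathrm{sign}(w\cdot x-t)$, where $w$ is standard Gaussian and $t$ is independent and uniform on $[-R-1,R+1]$.

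**Theorem 4** *Let $P,Q$ be distributions on the unit ball. Suppose that, for a unit vector $u$, we have $u\cdot x\ge\theta+\gamma$ under $P$ and $u\cdot x\le\theta-\gamma$ under $Q$. With probability at least $\omega$, a random cut $F$ satisfies*

$$P(F=+1)\ge\tfrac12+\tau\quad\text{and}\quad Q(F=-1)\ge\tfrac12+\tau.$$

*Proof.* Define the *$\alpha$-central interval* $[\ell,r]$ of a distribution in direction $w$ by

$$\ell=\max\{t:\Pr[w\cdot x\ge t]\ge\tfrac12+\alpha\},\qquad r=\min\{t:\Pr[w\cdot x\le t]\ge\tfrac12+\alpha\}.$$

We have $\ell\le r$, and the interior of the interval has probability at most $2\alpha$. Negating $w$ negates the interval. We first find directions in which the intervals of $P$ and $Q$ are both short, and then pull the two intervals apart.

*Three dimensions.* Consider any distribution on the ball of radius $R$ in $\mathbb R^3$, and take $\alpha=2\tau$. The endpoints of the central interval are $R$-Lipschitz functions of the direction $z\in S^2$. Call $z$ *loose* if the interval is longer than $4R\delta$. Call two loose directions *linked* if they are joined by a chain of loose directions with steps of Euclidean length at most $\delta$.

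I claim that $z$ is never linked to $-z$. Suppose it is, and take a shortest chain. Its even-numbered members are more than $\delta$ apart. The caps of Euclidean radius $\delta/2$ around them are disjoint, and each covers a fraction $\delta^2/16$ of the sphere. So the chain has at most $32/\delta^2$ steps.

Let $f_z(x)$ be $z\cdot x$ minus the midpoint of the central interval. At a loose direction, $|f_z|>2R\delta$ except on a set of probability $2\alpha$. One step changes $f_z$ by at most $2R\delta$. Hence, outside a set of probability $64\alpha/\delta^2=0.64$, the value $f_z(x)$ keeps one nonzero sign along the whole chain. This contradicts $f_{-z}=-f_z$, and proves the claim.

The classes of linked directions thus come in antipodal pairs. Let $A$ be a union of one class from each pair, and put

$$h(z)=\mathrm{dist}(z,-A)-\mathrm{dist}(z,A),$$

with $h=0$ if $A$ is empty. This function is continuous and odd, and it is nonzero at every loose direction.

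The Borsuk–Ulam theorem says that every continuous odd map $S^2\to\mathbb R^2$ has a zero. Apply it to the functions $h$ of two distributions. We obtain a direction that is loose for neither. Within distance $\delta$ of that direction, and so on a fraction $\delta^2/4$ of the sphere, both intervals have length at most $6R\delta=\gamma/2$.

*Any dimension.* Let $\Gamma$ be a $3\times d$ standard Gaussian matrix. For $\|x\|\le1$ we have $E\|\Gamma x\|^4\le15$. By Markov's inequality, with probability at least $1-30/(R^4\tau)\ge1/2$, the set $\{x:\|\Gamma x\|>R\}$ has probability at most $\tau$ under both $P$ and $Q$.

For such a $\Gamma$, map $P$ and $Q$ into $\mathbb R^3$, sending that set to the origin. The $\tau$-central interval of each original distribution in direction $\Gamma^\top z$ is contained in the $2\tau$-central interval of its image in direction $z$. If $z$ is uniform and independent of $\Gamma$, then $\Gamma^\top z$ is standard Gaussian.

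So with probability at least $\delta^2/8$ over a standard Gaussian $w$, both $\tau$-central intervals lie in $[-R,R]$ and have length at most $\gamma/2$. Let $B$ be the set of such $w$ for which the midpoint for $P$ is at least the midpoint for $Q$. By symmetry, its Gaussian measure $N(B)$ is at least $\delta^2/16$. On $B$ we have $\ell_P-r_Q\ge-\gamma/2$.

*Separating the intervals.* Replacing $w$ by $w+u$ adds at least $\theta+\gamma$ to every score under $P$, and at most $\theta-\gamma$ to every score under $Q$. So on $B+u$ we have $\ell_P-r_Q\ge3\gamma/2$, with both numbers in $[-R-1,R+1]$. By the Cauchy–Schwarz inequality,

$$N(B)=\int_{B+u}e^{u\cdot w-1/2}\,dN(w)\le\sqrt{e\,N(B+u)}.$$

Given $w\in B+u$, any threshold in $(r_Q,\ell_P]$ yields the required cut. The threshold falls there with probability at least $\gamma/(2R)=6\delta$. The total probability is at least $6\delta\cdot\delta^4/(256e)\ge\omega$. ∎

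## 8 The Pooled Agreement Algorithm

Figure 1 gives the algorithm. Its parameters are

$$\beta=2\omega\tau,\quad\kappa=\frac{\epsilon\tau}8,\quad\eta=\frac{\epsilon\beta\gamma}{180},\quad\zeta=\frac{\eta\gamma}{200},\quad M=\Big\lceil\frac2{\beta^2}\ln\frac{400}\epsilon\Big\rceil.$$

We have $\zeta=c\,\epsilon\gamma^{16}$ for an absolute constant $c$, and this is the constant of Theorem 2. Thus $\xi\le\zeta$. Also $\eta/\gamma<\kappa/1000$. The quantities tested in the figure are estimated within $\eta$.

```
draw M independent random cuts on the first view
for each cut F
   G_F = Respond(F, ζ)
   keep F if E[F; G_F = +1] ≥ κ and -E[F; G_F = -1] ≥ κ
let H be any kept cut
for each kept cut F
   U = (F·G_F + H·G_H)/2,  V = (F + H)/2
   if Fit(U, V, 3η) has cost ≤ κ/16 then s_F = +1 else s_F = -1
U = (1/M) Σ F·G_F,  V = (1/M) Σ s_F·F     (sums over kept cuts)
return Fit(U, V, 3η)
```

Figure 1: The Pooled Agreement Algorithm

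I now prove Theorem 2. The bounds on time and data are immediate, and every cut is generic with probability one.

*Which cuts are kept.* Define the *strength* of $F$ to be $\min_vE[\rho_F;F^*=v]$. By Theorem 3, $E[\rho_F;G_F\ne F^*]\le\eta$. By (3), for $v=\pm1$, the tested quantity $vE[F;G_F=v]$ is within $2\xi$ of

$$E[\rho_F;F^*=v]-E[\rho_F;G_F\ne F^*].$$

Its estimate is therefore within $3\eta$ of $E[\rho_F;F^*=v]$. So every cut of strength at least $2\kappa$ is kept, and every kept cut has strength at least $\kappa/2$.

In particular, a kept cut has $F^*=\pm Y$. Moreover, $E|G_Fb_F-\rho_F|\le2\xi+2\eta$. Together with (3), this shows that $FG_F$ and $F$ present $(\rho_F,F^*)$ within $3\eta$.

*The signs are right.* Suppose $F^*=H^*$. Then the pair $U,V$ in the second loop presents $((\rho_F+\rho_H)/2,\,H^*)$ within $3\eta$. By Lemma 1, the estimated cost is at most $45\eta/\gamma+4\eta<\kappa/16$.

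Suppose instead that $F^*=-H^*$, and let $G$ be any linear rule. Cost is linear in $(U,V)$, so the cost of $G$ is at least

$$\tfrac12\big(E[\rho_F;G\ne F^*]+E[\rho_H;G\ne H^*]\big)-3\eta.$$

On the class $Y=+1$, the value $G^*$ differs from one of $F^*$ and $H^*$. By Lemma 3, the corresponding expectation is at least $\kappa/4-3\zeta$. The estimated cost is then at least $\kappa/8-5\eta>\kappa/16$.

Hence $s_FF^*=H^*$ for every kept cut. The final pair $U,V$ presents $(\rho,H^*)$ within $3\eta$, where $\rho=\frac1M\sum_{\text{kept }F}\rho_F$. By Lemma 1, the output $G$ satisfies

$$E[\rho;G\ne H^*]\le45\eta/\gamma=\epsilon\beta/4. \tag{8}$$

*The weights cover the data.* Let $A$ be an event in the second view, contained in one class, with $\Pr[A]\ge\epsilon/8$. Renaming the labels if necessary, take that class to be $Y=+1$. Apply Theorem 4 to the distributions of $X_1$ given $A$ and given $Y=-1$. With probability at least $\omega$, a random cut satisfies

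$$E[b_F;A]\ge2\tau\Pr[A]\ge2\kappa,\qquad E[b_F;Y=-1]\le-2\tau\epsilon.$$

The second inequality gives $F^*=-1$ on the negative class. The first gives $F^*=+1$ on the positive class, since otherwise $E[\rho_F-F^*b_F;Y=+1]\ge4\kappa>\xi$. So such a cut has strength at least $2\kappa$.

Let $\bar\rho(x_2)$ be the mean of $\rho_F(x_2)$ over a random cut, counting cuts of strength below $2\kappa$ as zero. We have shown that $E[\bar\rho;A]\ge\beta\Pr[A]$ for every such $A$. Hence the event $\bar\rho<\beta$ meets each class in a set of probability less than $\epsilon/8$.

If $\bar\rho(x_2)\ge\beta$, then by Hoeffding's inequality the corresponding average over the $M$ cuts is below $\beta/2$ with probability at most $\epsilon/400$. By Markov's inequality, with probability 0.99 over the cuts, the values $x_2$ for which this happens have total probability at most $\epsilon/4$. All the cuts counted in the average are kept. So some cut is kept, and

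$$\Pr[\rho<\beta/2]\le\epsilon/2.$$

Combining this with (8),

$$\Pr[G\ne H^*]\le\frac\epsilon2+\frac2\beta\cdot\frac{\epsilon\beta}4=\epsilon.$$

Since $H^*=\pm Y$, this proves Theorem 2. ∎

## 9 Frequent Values

Diffuseness was used only to find approximate medians, but it cannot simply be dropped. A *statistical query* algorithm (Kearns, 1998) sees its data only through expectations of functions bounded by 1, each reported within some tolerance. The algorithm of Figure 1 is of this kind, apart from the placing of its grids.

**Theorem 5** *Fix an odd integer $n$. For infinitely many $d$, there is a family of $1/n$-diffuse problems on Boolean features that have margin $d^{-O(1)}$, satisfy weak rule dependence, and give each label probability $\Omega(1/n^2)$, with the following property. If an algorithm makes $\mathrm{poly}(d)$ queries of tolerance $1/\mathrm{poly}(d)$ to the unlabeled distribution of a random member, then with probability $1-o(1)$ the queries can be answered so that its output $G$, and also $-G$, has error at least $\Pr[Y=-1]-o(1)$.*

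Thus diffuseness of order $\sqrt\epsilon$ is not enough. The construction borrows from (Daniely, 2016) and (Diakonikolas and Kane, 2022) the idea of a hidden periodic function that is the sign of a low-degree polynomial on typical inputs.

*Proof.* Let $k$ be large and even, and let $K=\lceil\sqrt k\rceil$. We work with functions on the integers modulo $2k$. Call a frequency $\theta\in\mathbb R/\mathbb Z$ *low* if $|\theta|<1/4$.

Let $\phi$ be the indicator of $|t-k/2|\le K$, convolved with the centered binomial distribution on $2K$ trials. It vanishes for $|t-k/2|>2K$. At frequencies that are not low, its Fourier coefficients are at most $|\cos\pi\theta|^{2K}\le2^{-K}$ in absolute value.

Put $\chi(t)=(-1)^t$, $\mu=1+\chi$ and $\nu=(1-\chi)\phi$. Let $g$ be the low-frequency part of $\nu$. Then $|g-\phi|\le4k2^{-K}$, so $|g|\le2$. Define

$$D(t_1,t_2)=\tfrac14\nu(t_1)\nu(t_2)+\mu(t_1)\mu(t_2)\big(1-\tfrac14g(t_1)g(t_2)\big).$$

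This function is nonnegative and bounded. The low parts of $\nu$, $\mu$ and $\mu g$ are $g$, $1$ and $g$. So $D-1$ has no Fourier component that is low in both variables.

A value of a view is either one of $n$ tokens or a table $x\in\{0,1\}^{k\times2}$. Each view has its own random secret $\sigma\in\{1,2\}^k$, and a table has $t=\sum_ix_{i,\sigma_i}$. Let $\lambda=1/(10n)$. In the *null* distribution the views are independent. Each is a uniform table with probability $\lambda$, and otherwise a uniform token.

The actual distribution reweights the null by $1$ on two tokens, by $\mu(t)$ on a token and a table, and by $D(t_1,t_2)$ on two tables, and is then normalized. Tables with odd $t$ are negative, and all other values are positive. The two views always receive the same label.

*Margin.* Take the product of $2(t-j)^2-1$ over odd $j$ with $|j-k/2|\le2K$. On every table that occurs, it is a nonzero integer with the correct sign. As a polynomial in the entries of the table, it has degree $\Theta(K)$ and total coefficient size $k^{O(K)}$. Use as features the monomials up to that degree and the token indicators, scaled into the unit ball. Then $d=k^{\Theta(K)}$ and the margin is $d^{-O(1)}$.

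*Weak rule dependence.* The views are independent in the negative class. In the positive class, given either view, the other is a table with probability at most $2\lambda$, and is otherwise a uniform token. Suppose a rule is positive on $j$ tokens. Its conditional probability of being positive always lies in a fixed interval of length $2\lambda$ containing $j/n$. Since $n$ is odd, $|j/n-1/2|\ge5\lambda$. Hence $|C_y|\le2\lambda p_2$ and $1/2-p_1\ge3\lambda$.

*Queries.* Suppose $\theta$ is not low. On uniform tables, the Gram matrix of the $2^k$ functions $e^{2\pi i\theta t}$, indexed by $\sigma$, is the $k$th tensor power of the $2\times2$ matrix with diagonal entries $1$ and other entries $\cos^2\pi\theta\le1/2$. Its norm is at most $(3/2)^k$. So any fixed function bounded by 1 has mean squared correlation at most $(3/4)^k$ with these functions.

The reweighting changes the expectation of a query by $O(k^2)$ such correlations, with bounded coefficients. The normalizing constant is therefore $1\pm2^{-\Omega(k)}$. It follows that the problem is $1/n$-diffuse, and that $\Pr[Y=-1]=\lambda^2E[\nu]^2/4+o(1)$. Here $E$ refers to a uniform table, and $E[\nu]=\Omega(1)$ by the central limit theorem.

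By Chebyshev's inequality, the null answer to a fixed query is accurate within $2^{-\Omega(k)}$, except with probability $2^{-\Omega(k)}$ over the secrets. This quantity is $d^{-\omega(1)}$, in the usual asymptotic notation. So with probability $1-o(1)$, every query may be answered from the null. The resulting $G$ does not depend on the secrets.

With probability $1-o(1)$, that $G$ has $E[\chi;G=-1]=o(1)$. Since $\nu\le\mu-2\chi$, it follows that $E[\mu;G=-1]\ge E[\nu;G=-1]-o(1)$. Count the errors of $G$ on negative instances, and on instances where it sees a table and the other view is a token. Up to $o(1)$, they total

$$\tfrac14\lambda^2E[\nu]\,E[\nu;G=+1]+\lambda(1-\lambda)E[\mu;G=-1]\ \ge\ \tfrac14\lambda^2E[\nu]^2-o(1).$$

The same argument applies to $-G$. ∎

## 10 Conclusion

Weak rule dependence was introduced to show that agreeing rules are accurate. We have seen that, for linear rules with a margin, it also allows such rules to be found in polynomial time. What it provides is that neither view can overturn a class majority in the other. That remains possible when the views share almost all of their information.

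The result has limits. It assumes two classes, a margin in each view, and no very frequent values. Theorem 5 shows that a condition of the last kind is needed, though only for statistical query algorithms and not with matching parameters. The polynomial has high degree, and I make no claim about performance in practice or about Abney's greedy algorithm itself. I do not know whether the margin can be removed.
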